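# A Short Convergence Proof for a Corrected Monte-Carlo Method of ε-Feasible Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the a.s. convergence theorem of Sakalauskas (2004) for stochastic optimization over a polytope. As printed, the theorem is false: for a linear objective and bounded, unbiased, state-dependent gradient samples, the method can jam at a non-stationary point with positive probability. We correct the definition of the ε-feasible set and keep the step-length and sample-size rules. For the corrected method, two elementary inequalities give the full conclusion under the original hypotheses (Lipschitz gradient, unbiased samples of bounded variance). They also show that the squared norms of the projected gradients have a finite expected sum.

**Key words:** Monte-Carlo method, stochastic programming, feasible directions, sample size, jamming.

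## 1. Introduction

Many problems of decision making under uncertainty take the form

$$F(x)\equiv Ef(x,\xi)\to\max_{x\in X},\tag{1}$$

where the feasible set

$$X=\{x\in\mathbb R^n \mid Ax=b,\ x\ge 0\}\tag{2}$$

is nonempty and bounded, and the gradient of $F$ is available only through simulation.

Methods of feasible directions for such problems may take ever shorter steps and stall at a non-stationary point (Wolfe, 1972). The classical remedy treats nearly active constraints as active (Zoutendijk, 1960). Sakalauskas (2004) combined a remedy of this kind with a rule that sets each sample size from the preceding step; see also Sakalauskas and Žilinskas (2008). Theorem 1 of the 2004 paper asserts that the projected gradient tends to zero a.s. Its proof, the only one we know of, uses three lemmas, a submartingale, a subsequence argument and the law of large numbers.

**That theorem cannot be proved as printed, because it is false.** We give a counterexample, and we prove the full conclusion, under the same hypotheses, after changing the set onto which the gradient estimate is projected. For the printed set we prove convergence to stationarity along subsequences whose step lengths stay away from zero.

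The ingredients have known origins. Paying for the sampling error with the gain of the preceding step is the idea of Sakalauskas (2004). The ascent inequality is standard for mini-batch gradient projection (Ghadimi *et al.*, 2016), and the corrected iteration reduces to that method when its parameter $\widehat\varepsilon$ equals 1. Bounding the projected gradient at the new point by the step just taken comes from Calamai and Moré (1987). Beiser *et al.* (2020) and Xie *et al.* (2021) analyze related adaptive sampling methods, under conditions that involve the exact gradient or the expected step. The counterexample is in the spirit of Wolfe's.

Section 2 defines the method and states the convergence theorems. Section 3 draws a consequence for termination, and Section 4 gives the counterexample. The convergence proofs are in the Appendix.

## 2. Optimization Procedure and Convergence Analysis

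We use the following hypotheses of Sakalauskas (2004).

**(H)** The set $X$ is nonempty and bounded. The function $F$ is differentiable on $X$, and $\nabla F$ is Lipschitz with constant $L>0$. Given the past, which determines $x^t$ and $N^t$, the estimate $h^t$ is the mean of $N^t$ independent vectors $\gamma$ with $E\gamma=\nabla F(x^t)$ and $E|\gamma-\nabla F(x^t)|^2\le K$, where $K>0$.

We write $h_S$ for a nearest point to $h$ in a closed set $S$, chosen measurably if there are several. A set $S$ is *star-shaped* if $sS\subset S$ for $0\le s\le1$. The cone of feasible directions at $x\in X$ is

$$V(x)=\{g\mid Ag=0,\ g_j\ge0\text{ if }x_j=0\},\tag{3}$$

and $x$ is *stationary* if $\nabla F(x)\cdot g\le0$ for all $g\in V(x)$. For $\widehat\rho>0$, the step length along $g\in V(x)$ is

$$\rho_x(g)=\max\{\rho\in[0,\widehat\rho]\mid x+\rho g\in X\}.\tag{4}$$

Let $0<\widehat\varepsilon\le1$ and $g_j^-=\max\{-g_j,0\}$. The printed ε-feasible set is

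$$V_\varepsilon(x)=\{g\mid Ag=0,\ g_j\ge0\text{ if }x_j\le\varepsilon_x(g)\},\qquad \varepsilon_x(g)=\widehat\varepsilon\max_i\min\{x_i,\widehat\rho\, g_i^-\}.\tag{5}$$

It is a subset of $V(x)$, and it is star-shaped because $\varepsilon_x(sg)\le\varepsilon_x(g)$ for $0\le s\le 1$. It need not be closed, and we denote its closure by $\overline V_\varepsilon(x)$.

The method projects $h^t$ to obtain a direction $\widetilde G^t$, and sets

$$x^{t+1}=x^t+\rho^t\widetilde G^t,\qquad \rho^t=\rho_{x^t}(\widetilde G^t),\tag{6}$$

$$N^{t+1}\ge\frac{\widehat\rho\, C}{\rho^t|\widetilde G^t|^2}.\tag{7}$$

No finite sample satisfies (7) when $\widetilde G^t=0$. Our convergence theorems therefore assume only the weaker rule

$$N^{t+1}\ge\min\Big\{\frac{\widehat\rho\, C}{\rho^t|\widetilde G^t|^2},\ (t+1)^2\Big\},\tag{8}$$

which follows from (7) and can always be met.

The printed theorem claims that, for all sufficiently small $\widehat\rho$ and $\widehat\varepsilon$ and all sufficiently large $C$,

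$$\lim_{t\to\infty}\big|\nabla F(x^t)_{V^t}\big|^2=0\pmod P.\tag{9}$$

The symbol $V^t$ is not defined there. It may mean $V(x^t)$ or the ε-feasible set at $x^t$. Theorem 1 and the counterexample cover both meanings.

Our correction gives each coordinate its own threshold $\tau g_j^-$, where $\tau=\widehat\varepsilon\widehat\rho$, in place of the common threshold $\varepsilon_x(g)$:

$$W(x)=\{g\mid Ag=0,\ g_j\ge0\text{ if }x_j<\tau g_j^-\}=\{g\mid Ag=0,\ x+\tau g\ge0\}.\tag{10}$$

This convex polyhedron consists of the feasible directions with $\rho_x(g)\ge\tau$.

**Theorem 1.** *Assume* (H), *and let $0<\widehat\rho\le1/L$, $0<\widehat\varepsilon\le1$, $C\ge8K$. Start from any $x^0\in X$ and $N^0\ge1$, and iterate* (6), (8) *with $\widetilde G^t=h^t_{W(x^t)}$. Then $x^t\in X$ for all $t$, and* (9) *holds for $V^t=V(x^t)$, as well as for any closed star-shaped sets $V^t$ with $0\in V^t\subset V(x^t)$. Moreover,*

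$$\sum_{t\ge1}E\big|\nabla F(x^t)_{V(x^t)}\big|^2\le\frac{50B}{\widehat\varepsilon},\qquad B=\frac{\Delta}{\widehat\rho}+3K,\quad \Delta=\max_XF-F(x^0).\tag{11}$$

The next theorem describes what remains true for the printed set. It is not needed for Theorem 1.

**Theorem 2.** *Keep the hypotheses and parameters of Theorem 1, but let $\widetilde G^t=h^t_{S(x^t)}$, where either $S=\overline V_\varepsilon$ or $S=\overline V_\varepsilon\cap W$. Then a.s., along every subsequence on which $\rho^t$ is bounded away from zero, $\nabla F(x^t)_{S(x^t)}\to0$ and every limit point of $x^t$ is stationary. For $S=\overline V_\varepsilon\cap W$ this holds for the whole sequence.*

The choice $S=\overline V_\varepsilon\cap W$ is thus a second repair. It only discards those printed directions whose step length would be less than $\tau$, and it gives (9) with $V^t=S(x^t)$.

## 3. Termination Procedure

In the setting of Theorem 1, bound (11) has two immediate consequences:

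a) the expected number of iterations $t\ge1$ with $|\nabla F(x^t)_{V(x^t)}|>\delta$ is at most $50B/(\widehat\varepsilon\delta^2)$;

b) if the method stops at an independent index $R$, uniform on $\{1,\dots,T\}$, as in Ghadimi *et al.* (2016), then $E|\nabla F(x^R)_{V(x^R)}|^2\le 50B/(\widehat\varepsilon T)$.

These bounds count iterations rather than Monte-Carlo trials. We make no claim about the statistical stopping tests of Sakalauskas (2004).

## 4. Counterexample

The threshold in (5) depends on the direction itself, so projection onto the ε-feasible set has two natural readings:

- *literal:* $\widetilde G$ is a nearest point to $h$ in $\overline V_\varepsilon(x)$;
- *two-stage:* compute $\varepsilon=\varepsilon_x(h_{V(x)})$, then project $h$ onto the cone $\{g\mid Ag=0,\ g_j\ge0\text{ if }x_j\le\varepsilon\}$.

Both return $h$ when $h\in V_\varepsilon(x)$. Along the path constructed below they agree, and the nearest point is unique and lies in $V_\varepsilon(x)$ itself.

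**Theorem 3.** *There are a problem satisfying* (H), *with linear $F$ and uniformly bounded samples $\gamma$, and a point $x^0$, with the following property. Take any $\widehat\rho\in\{1,\frac12,\frac13,\dots\}$, $0<\widehat\varepsilon<1$, $C>0$ and $N^0\ge2$, and let $N^{t+1}$ be the least integer $\ge2$ allowed by* (7). *Under either reading, with positive probability, $x^t$ converges to a non-stationary point and $|\nabla F(x^t)_{V^t}|^2=22$ for infinitely many $t$. Here $V^t$ may be $V(x^t)$, $\overline V_\varepsilon(x^t)$ or the two-stage cone.*

*Proof.* **The problem.** Let $X\subset\mathbb R^5$ be given by $x\ge0$ and

$$x_1+13x_2-11x_3+x_4=5,\qquad -14x_2+15x_3+x_5=5.$$

It is bounded, since $5x_1+9x_2+5x_3+5x_4+4x_5=45$ on $X$. We denote a point of $X$ by its first three coordinates $[x_1,x_2,x_3]$. The vectors

$$u=(1,-2,-2,3,2),\qquad v=(-1,0,0,1,0),\qquad w=(0,1,0,-13,14)$$

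lie in $\ker A$, with $|u|^2=22$ and $|u-v|^2=20$. Eliminating $g_4$ and $g_5$ gives

$$u\cdot g=-2g_1-13g_2+g_3,\qquad (u-v)\cdot g=-10g_3\qquad(g\in\ker A).\tag{12}$$

Put $F(x)=u\cdot x$. The vertex $x^*=[0,0,0]$ is not stationary, because $F$ increases along the feasible direction $(0,0,1,11,-15)$.

For $k\ge1$ let $a_k=2^{-3^k}$ and $c_k=2\sum_{i\ge k}a_i$. Then $a_{k+1}=a_k^3$, $c_k/a_k\to2$ and $c_{k+1}/a_k\to0$. Define

$$x^0=[1,0,0],\qquad y^k=[0,2a_k,c_k],\qquad z^k=[a_k,0,c_{k+1}].$$

**The samples.** At $z^k$ let $\gamma=u+2\zeta w$, where $\zeta=a_k^2$ with probability $1/(1+a_k^2)$ and $\zeta=-1$ otherwise. List as $g^1,g^2,\dots$ the vectors $M(z^k-x^*)$, with integers $M,k\ge1$, that have norm at most 1. At $x^0$ give probability $2^{-i-1}$ to each of $g^i$ and $2u-g^i$. Elsewhere let $\gamma=u$. These samples are unbiased and uniformly bounded, and their law does not depend on the parameters of the method.

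Fix $\widehat\rho=1/M$ and $\widehat\varepsilon$. The next two claims hold for all sufficiently large $k$. In particular, we may assume that $a_k\le\widehat\rho$, $\widehat\varepsilon c_k<2a_k$ and $c_{k+1}<\widehat\varepsilon a_k$.

**Claim A.** *From $y^k$ the method moves to $z^k$, with direction $u$ and step length $a_k$.*

At $y^k$ we have $h=u$ and $\varepsilon_x(u)\le\widehat\varepsilon c_k<2a_k=\min\{x_2,x_3\}$. Hence $u\in V_\varepsilon(y^k)$ and $\widetilde G=u$. The step ends when $x_2$ reaches zero.

**Claim B.** *Let $x=[s,0,c_{k+1}]$ with $a_k\le s\le2$, and let $h=u+qw$ with $0\le q\le2a_k^2$. Then the direction is $d=v+qw$, and the step length is $\min\{\widehat\rho,s\}$.*

The only negative component of $d=(-1,q,0,1-13q,14q)$ is the first. So $\varepsilon_x(d)<s$, $d\in V_\varepsilon(x)$, and $\rho_x(d)=\min\{\widehat\rho,s\}$. Since $h-d=u-v$ and $d_3=0$, (12) shows that $d$ is the projection of $h$ onto the half-space $H=\{g\in\ker A\mid g_3\ge0\}$, at distance $\sqrt{20}$.

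For the literal reading, consider any $g\in V_\varepsilon(x)$ with $g_3<0$. By (5), $g_2\ge0$ and $c_{k+1}>\widehat\varepsilon\min\{s,\widehat\rho g_1^-\}$. As $c_{k+1}<\widehat\varepsilon s$, this forces $g_1^-<c_{k+1}/\tau$. Then (12) gives $u\cdot g\le2c_{k+1}/\tau$, and for large $k$

$$|h-g|\ge\sqrt{22-4c_{k+1}/\tau}-2a_k^2|w|>\sqrt{21}.$$

Thus $d$ is the unique nearest point to $h$ in $\overline V_\varepsilon(x)$.

For the two-stage reading, $V(x)=\{g\in\ker A\mid g_2\ge0\}$. Since $u_2<0$, the projection of $u$ onto $V(x)$ is its projection onto the span of $v$ and $(0,0,1,11,-15)$, which is

$$u_{V(x)}=\tfrac1{573}(-683,\,0,\,-20,\,463,\,300).$$

By continuity of this projection, $g=h_{V(x)}$ has $g_1<-1$ and $g_4,g_5>0$ for large $k$. Therefore

$$c_{k+1}<\widehat\varepsilon a_k\le\varepsilon_x(g)\le\widehat\varepsilon s<s\le 2<\min\{x_4,x_5\}.$$

The two-stage cone is thus $\{g\in\ker A\mid g_2,g_3\ge0\}$. It contains $d$ and lies in $H$, so the projection is again $d$. This proves Claim B.

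**The path.** Choose $\ell$ so that both claims hold for all $k\ge\ell$ and $M|z^\ell-x^*|\le1$. With positive probability, all samples at $x^0=(1,0,0,4,5)$ equal $M(z^\ell-x^*)$. This vector has norm at most 1, and only its last two components can be negative. It therefore lies in $V_\varepsilon(x^0)$, its step length is $\widehat\rho$, and $x^1=[1+a_\ell,0,c_{\ell+1}]$. By Claim B with $q=0$, the next $M$ steps lead to $z^\ell$.

Suppose that all samples at $z^k$, $k\ge\ell$, have $\zeta=a_k^2$. Claim B then takes the method to $[0,2a_k^3,c_{k+1}]=y^{k+1}$, and Claim A takes it to $z^{k+1}$. By (7) and Claim A, the sample size $n_k$ at $z^k$ is at most $2+C/a_k$ for $k>\ell$. So, after reaching $z^\ell$, the method follows this pattern forever with probability

$$\prod_{k\ge\ell}(1+a_k^2)^{-n_k}\ge\exp\Big(-\sum_{k\ge\ell}n_ka_k^2\Big)>0.$$

On this event $x^t\to x^*$. At each $y^k$ visited, the gradient $u$ belongs to all three candidates for $V^t$, so its projection has squared norm 22. ∎

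The example locates an error in the original proof. That proof uses continuity to bound $\varepsilon_{x^t}(\widetilde G^t)$ away from zero along a convergent subsequence on which $|\widetilde G^t|$ stays away from zero. Here $\varepsilon_{y^k}(u)\to0$, which is possible because $u$ is feasible at every $y^k$ but not at the limit $x^*$. Our sampling law depends discontinuously on $x$, as (H) permits. We make no claim about more regular sampling laws.

*Remark.* One cross-reference in Sakalauskas (2004), apparently a misprint, identifies the ε-feasible set with the cone (3). The choice $\widetilde G=h_{V(x)}$ also fails. On the unit simplex in $\mathbb R^4$ take $F=x_3-x_4$ and $x^0=(0,0,0,1)$. Where $(x_1,x_2)=(\beta^2,0)$ with $\beta>0$, let $\gamma=\nabla F+\zeta(-1,\frac14,\frac34,0)$. Here $\zeta=\beta$ with probability $1/(1+\beta^2)$ and $\zeta=-1/\beta$ otherwise, so $\zeta$ has mean 0 and variance 1. Define $\gamma$ symmetrically where $(x_1,x_2)=(0,\beta^2)$. At $x^0$, place atoms as above at $r(1,0,0,-1)$ for all rational $r\in(0,1)$. Elsewhere let $\gamma=\nabla F$.

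With positive probability the first step gives $\beta<\min\{\widehat\rho,\frac14\}$. While all samples have $\zeta=\beta$, the estimate lies in $V(x)$ and the step length is $\beta$. Each such step halves $\beta$ and exchanges the roles of $x_1$ and $x_2$. The least sample sizes allowed by (7) are $O(1/\beta)$, so this continues forever with positive probability. On that event $x_4\ge7/16$ throughout, and $|\nabla F(x^t)_{V(x^t)}|^2=2$ for all $t$.

## 5. Conclusion

Under its stated hypotheses, the ε-feasible method of Sakalauskas (2004) can jam. Once the set (5) is replaced by (10), the asserted convergence holds for every $\widehat\varepsilon\in(0,1]$, $0<\widehat\rho\le1/L$ and $C\ge8K$. The proof needs no Lipschitz estimate for the step map, no martingale, no subsequences and no law of large numbers.

## Appendix

Put $e^t=h^t-\nabla F(x^t)$. If $p$ is a nearest point to $h$ in a star-shaped set, then $|h-sp|^2$ attains its minimum over $s\in[0,1]$ at $s=1$. Hence

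$$|p|^2\le h\cdot p.\tag{1A}$$

**Lemma 1.** *Assume* (H), (6), (8), *$\widehat\rho\le1/L$ and $C\ge8K$. Let each $\widetilde G^t$ be a projection of $h^t$ onto a star-shaped subset of $V(x^t)$. Then*

$$\sum_{t\ge0}E|e^t|^2\le2B,\qquad \sum_{t\ge0}E\big(\rho^t|\widetilde G^t|^2\big)\le8\widehat\rho B.$$

*Proof.* The iterates stay in $X$ by (4). The Lipschitz condition with $L\rho^t\le1$, followed by (1A) and $e\cdot G\le|e|^2+\frac14|G|^2$, gives

$$F(x^{t+1})-F(x^t)\ge\rho^t\Big((h^t-e^t)\cdot\widetilde G^t-\tfrac12|\widetilde G^t|^2\Big)\ge\tfrac14\rho^t|\widetilde G^t|^2-\widehat\rho\,|e^t|^2.$$

Fix $T$, and put $U=\sum_{t=0}^TE(\rho^t|\widetilde G^t|^2)$ and $Q=\sum_{t=0}^TE|e^t|^2$. Summing and taking expectations yields

$$U\le4\Delta+4\widehat\rho\,Q.\tag{2A}$$

By (H), $E|e^t|^2\le K\,E(1/N^t)$, so $Q$ is finite. Using (8) and then (2A),

$$Q\le K\Big(1+\sum_{t\ge1}t^{-2}\Big)+\frac{KU}{\widehat\rho\,C}\le3K+\frac{U}{8\widehat\rho}\le3K+\frac{\Delta}{2\widehat\rho}+\frac Q2.$$

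Thus $Q\le6K+\Delta/\widehat\rho\le2B$, and (2A) gives $U\le8\Delta+24\widehat\rho K=8\widehat\rho B$. Let $T\to\infty$. ∎

### Proof of Theorem 1

By (4) and (10), $x^t\in X$ and $\rho^t\ge\tau$. Let $p=\nabla F(x^{t+1})_{V^{t+1}}$, so that $p\in V(x^{t+1})$.

Suppose that an inequality defining $W(x^t)$ is tight at $\widetilde G^t$, that is, $x_j^t+\tau\widetilde G_j^t=0$. Then $\widetilde G^t_j\le0$, and

$$0\le x_j^{t+1}=x_j^t+\rho^t\widetilde G_j^t\le x_j^t+\tau\widetilde G_j^t=0.$$

Hence $p_j\ge0$. It follows that $\widetilde G^t+sp\in W(x^t)$ for small $s>0$. Since $\widetilde G^t$ is the nearest point to $h^t$ in $W(x^t)$, we get $(h^t-\widetilde G^t)\cdot p\le0$. Together with (1A), this gives

$$|p|^2\le\big(\nabla F(x^{t+1})-h^t+\widetilde G^t\big)\cdot p\le\big(L\rho^t|\widetilde G^t|+|e^t|+|\widetilde G^t|\big)\,|p|.$$

Therefore

$$|p|^2\le\big(2|\widetilde G^t|+|e^t|\big)^2\le5\big(|\widetilde G^t|^2+|e^t|^2\big).\tag{3A}$$

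By Lemma 1 and $\rho^t\ge\widehat\varepsilon\widehat\rho$, the sum over $t$ of the right-hand side has expectation at most $5(8B/\widehat\varepsilon+2B)\le50B/\widehat\varepsilon$. This proves (11). The sum is then finite a.s., so its terms tend to zero a.s., and (9) follows. ∎

### Proof of Theorem 2

By Lemma 1, a.s. $e^t\to0$ and $\rho^t|\widetilde G^t|^2\to0$. Fix such an outcome and a subsequence on which $\rho^t$ is bounded away from zero. All limits below are along this subsequence. Then $h^t$ is bounded and $\widetilde G^t\to0$.

For $g^t\in S(x^t)$, the inequality $|h^t-\widetilde G^t|\le|h^t-g^t|$ implies $2h^t\cdot g^t-|g^t|^2\le2h^t\cdot\widetilde G^t$. So, whenever the $g^t$ are bounded,

$$\limsup\big(2\nabla F(x^t)\cdot g^t-|g^t|^2\big)\le0.\tag{4A}$$

Take $g^t=\nabla F(x^t)_{S(x^t)}$. By (1A), these vectors are bounded and the bracket in (4A) is at least $|g^t|^2$. Hence $g^t\to0$.

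Next, let $x^t\to\bar x$ along a further subsequence, and let $g\in V(\bar x)$. Choose $s>0$ so that $\widehat\rho s|g|$ is less than every positive coordinate of $\bar x$. If $g_j<0$, then $\bar x_j>0$, so eventually

$$x^t_j>\widehat\rho s|g|\ge\max\{\varepsilon_{x^t}(sg),\ \tau sg_j^-\}.$$

Thus $sg\in V_\varepsilon(x^t)\cap W(x^t)\subset S(x^t)$ eventually, and (4A) gives $2\nabla F(\bar x)\cdot g\le s|g|^2$. Letting $s\to0$ shows that $\bar x$ is stationary.

Finally, if $S=\overline V_\varepsilon\cap W$, then $\rho^t\ge\tau$ for all $t$, so the argument applies to the whole sequence. ∎
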